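# A short proof of the Chen–Yamamoto condition number estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be the five-point matrix of a variable-coefficient elliptic Dirichlet problem on the unit square with mesh size $h$. Let $B=A+\phi$ be symmetric, with $\|\phi\|_\infty\le\alpha h^2$ and $\alpha$ below an explicit threshold. Chen and Yamamoto gave bounds showing that $\kappa(B)\to\infty$ as $h\to0$, while $\kappa(A^{-1}B)$ stays bounded. We derive both bounds, with the same constants, from the inequality $2ab\le a^2+b^2$ and Rayleigh's principle. No matrix splitting, diagonal dominance argument or known spectrum is used. Under the same hypotheses, the argument also gives divergence for the point and block Jacobi preconditioners, and for point and block SSOR with any fixed $\omega\in(0,2)$.

*Keywords:* PCG method, spectral condition number, five-point difference formula.

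## 1. Introduction

In [3], Chen and Yamamoto studied a quasi-Newton iteration for the difference equations $Ax+g(x)=0$. Each step requires the solution of a linear system with matrix $B=A+\phi$, where $\phi$ is built from difference quotients of $g$. This system is solved by the preconditioned conjugate gradient (PCG) method.

The matrix $A$ is $h^2$ times the five-point discretization of

$$-(p\,u_\xi)_\xi-(q\,u_\eta)_\eta,\qquad 0<p_*\le p\le p^*,\quad 0<q_*\le q\le q^*,$$

on the unit square with Dirichlet conditions, where $h=1/(m+1)$ and $n=m^2$. We write a vector $x\in\mathbb R^n$ as $(x_{ij})_{1\le i,j\le m}$ and set $x_{ij}=0$ when $i$ or $j$ is $0$ or $m+1$. Then $A$ is the symmetric matrix with

$$(Ax,x)=\sum_{j=1}^m\sum_{i=0}^m p_{ij}(x_{i+1,j}-x_{ij})^2+\sum_{i=1}^m\sum_{j=0}^m q_{ij}(x_{i,j+1}-x_{ij})^2. \tag{1.1}$$

Here $p_{ij}$ and $q_{ij}$ are the values of $p$ and $q$ at the midpoints of the mesh edges. Only the bounds $p_*\le p_{ij}\le p^*$ and $q_*\le q_{ij}\le q^*$ will be used.

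We rely on one standard fact, Rayleigh's principle. If $B$ is symmetric and $M$ is symmetric positive definite, then the smallest and largest eigenvalues of $M^{-1}B$ are

$$\lambda_1=\min_{x\ne0}\frac{(Bx,x)}{(Mx,x)},\qquad \lambda_n=\max_{x\ne0}\frac{(Bx,x)}{(Mx,x)}. \tag{1.2}$$

When $\lambda_1>0$, we write $\kappa(M^{-1}B)=\lambda_n/\lambda_1$.

The main theorem of [3], Theorem 3 there, bounds this number from below for $M=I$ and from above for $M=A$. It is set under the standing assumption that $B$ is positive definite. This includes symmetry, which both the PCG method and the proof in [3] use. We state symmetry explicitly and deduce definiteness.

Our proof consists of Lemma 1 in Section 2 and the few lines after Theorem 2 in Section 3. The rest of Section 3 treats four further preconditioners and compares the argument with earlier work. Section 4 shows by an example that symmetry cannot be dropped.

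## 2. Construction of test vectors

Put

$$\sigma_*=p_*+q_*,\qquad \sigma^*=p^*+q^*,\qquad c=\cos\pi h,\qquad s_i=\sin i\pi h.$$

Then $s_1,\dots,s_m>0$, $s_0=s_{m+1}=0$ and $s_{i-1}+s_{i+1}=2cs_i$. Define two unit vectors by

$$v_{ij}=\frac{s_is_j}{s_1^2+\dots+s_m^2},\qquad w_{ij}=(-1)^{i+j}v_{ij}.$$

**Lemma 1.** *Every unit vector $x$ satisfies $(Ax,x)\ge2\sigma_*(1-c)$. Moreover,*

$$(Av,v)\le2\sigma^*(1-c),\qquad (Aw,w)\ge2\sigma_*(1+c).$$

**Proof.** For a unit vector $x$, let $X=\sum x_{ij}x_{i+1,j}$ and $Y=\sum x_{ij}x_{i,j+1}$. Replacing the coefficients in (1.1) by their bounds and expanding the squares gives

$$2p_*(1-X)+2q_*(1-Y)\le(Ax,x)\le2p^*(1-X)+2q^*(1-Y). \tag{2.1}$$

For real $z_1,\dots,z_m$, the inequality $2ab\le a^2+b^2$ gives

$$2\sum_{i=1}^{m-1}z_iz_{i+1}\le\sum_{i=1}^{m-1}\Big(\frac{s_{i+1}}{s_i}z_i^2+\frac{s_i}{s_{i+1}}z_{i+1}^2\Big)=\sum_{i=1}^m\frac{s_{i-1}+s_{i+1}}{s_i}z_i^2=2c\sum_{i=1}^mz_i^2, \tag{2.2}$$

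with equality when $(z_i)$ is proportional to $(s_i)$. Summing over the mesh lines in each direction, we get $X,Y\le c$ for every unit vector, and $X=Y=c$ for $v$. Passing from $v$ to $w$ changes the sign of each product of neighbours, so $X=Y=-c$ for $w$. The three assertions now follow from (2.1). □

## 3. Bounds for the spectral condition numbers

We begin with $M=I$ and $M=A$.

**Theorem 2** (Chen and Yamamoto [3, Theorem 3]). *Let $B=A+\phi$ be symmetric, and let $\alpha>0$ satisfy $\|\phi\|_\infty\le\alpha h^2<4\sigma_*\sin^2\frac12\pi h$. Then $B$ is positive definite,*

$$\kappa(B)\ge\frac{4\sigma_*\sin^2\frac12\pi(1-h)-\alpha h^2}{4\sigma^*\sin^2\frac12\pi h+\alpha h^2}\to\infty \tag{3.1}$$

*and*

$$\kappa(A^{-1}B)\le\frac{4\sigma_*\sin^2\frac12\pi h+\alpha h^2}{4\sigma_*\sin^2\frac12\pi h-\alpha h^2}\to\frac{\sigma_*\pi^2+\alpha}{\sigma_*\pi^2-\alpha}, \tag{3.2}$$

*where the limits are taken as $h\to0$ with $\alpha$ fixed.*

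**Proof.** Note that $4\sin^2\frac12\pi h=2(1-c)$ and $4\sin^2\frac12\pi(1-h)=2(1+c)$. Put $\varepsilon=\alpha h^2$ and $\mu=2\sigma_*(1-c)$, so that $\varepsilon<\mu$. Since $\phi$ is symmetric, every unit vector $x$ satisfies

$$|(\phi x,x)|\le\sum_{k,l}|\phi_{kl}|\frac{x_k^2+x_l^2}{2}=\sum_kx_k^2\sum_l|\phi_{kl}|\le\varepsilon, \tag{3.3}$$

where $k$ and $l$ run over the mesh points. By Lemma 1, $(Ax,x)\ge\mu$, so $(Bx,x)/(Ax,x)$ lies between $1-\varepsilon/\mu>0$ and $1+\varepsilon/\mu$. Hence $B$ is positive definite, and (1.2), (3.3) and Lemma 1 give

$$\kappa(B)\ge\frac{(Bw,w)}{(Bv,v)}\ge\frac{2\sigma_*(1+c)-\varepsilon}{2\sigma^*(1-c)+\varepsilon},\qquad \kappa(A^{-1}B)\le\frac{\mu+\varepsilon}{\mu-\varepsilon}.$$

These are (3.1) and (3.2). The limits follow from $2(1-c)/h^2\to\pi^2$ and $\alpha<\mu/h^2<\sigma_*\pi^2$. □

This completes the proof of the main theorem. The same change of signs applies to four other preconditioners considered in [3]. Order the unknowns line by line, with $j$ numbering the blocks, and write

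$$A=D+L+L^t=T+L_c+L_c^t,$$

where $D$ and $T$ are the diagonal and block diagonal parts of $A$, and $L$ and $L_c$ are strictly lower triangular. The Jacobi preconditioners are $D$ and $T$. The SSOR preconditioners are

$$S_\omega=\frac{(D+\omega L)D^{-1}(D+\omega L^t)}{(2-\omega)\omega},\qquad C_\omega=\frac{(T+\omega L_c)T^{-1}(T+\omega L_c^t)}{(2-\omega)\omega}.$$

Let $R$ be the lower bound in (3.1), and put

$$R_c=\frac{2p_*(1-c)+2q_*(1+c)-\alpha h^2}{2\sigma^*(1-c)+\alpha h^2},\qquad \theta_\omega=\Big(\frac{2-\omega}{2+\omega}\Big)^2.$$

**Corollary 3.** *Assume the hypotheses of Theorem 2, and let $0<\omega<2$. Then*

(i) $\kappa(D^{-1}B)\ge R$ *and* $\kappa(S_\omega^{-1}B)\ge\theta_\omega R$;

(ii) $\kappa(T^{-1}B)\ge R_c$ *and* $\kappa(C_\omega^{-1}B)\ge\theta_\omega R_c$.

*For fixed $\alpha$ and $\omega$, each of these lower bounds is asymptotic to a positive multiple of $h^{-2}$.*

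**Proof.** For (i), take $P=D$, $K=L$ and $J=\operatorname{diag}((-1)^{i+j})$. For (ii), take $P=T$, $K=L_c$ and $J=\operatorname{diag}((-1)^j)$. In both cases $P$ is positive definite, $JPJ=P$ and $JKJ=-K$. The matrix $P+\tau K$ is block triangular and nonsingular for every real $\tau$. Hence

$$M_\tau=(P+\tau K)P^{-1}(P+\tau K^t)=P+\tau(K+K^t)+\tau^2KP^{-1}K^t$$

is positive definite, and $JM_\tau J=M_{-\tau}$. Comparing the coefficients of $P$, $K+K^t$ and $KP^{-1}K^t$ shows that

$$(2+\omega)^2M_\omega-(2-\omega)^2M_{-\omega}=2\omega(4-\omega^2)A+2\omega^3M_2.$$

The right-hand side is positive semidefinite for $0\le\omega<2$. For these $\omega$, (1.2) therefore gives

$$\kappa(M_\omega^{-1}B)\ge\frac{(M_\omega v,v)}{(M_{-\omega}v,v)}\cdot\frac{(BJv,Jv)}{(Bv,v)}\ge\theta_\omega\frac{(BJv,Jv)}{(Bv,v)}.$$

The vector $Jv$ has $(X,Y)=(-c,-c)$ in case (i) and $(X,Y)=(c,-c)$ in case (ii). By (2.1) and (3.3), the last quotient is at least $R$ or $R_c$, respectively. Taking $\omega=0$ gives the Jacobi bounds. Taking $\omega>0$ gives the SSOR bounds, since a positive scalar factor does not change $\kappa$. Finally,

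$$h^2R\to\frac{4\sigma_*}{\sigma^*\pi^2+\alpha},\qquad h^2R_c\to\frac{4q_*}{\sigma^*\pi^2+\alpha}.\qquad\square$$

**Remark 4.** The only earlier proof of Theorem 2 known to us is the one in [3]. We keep its idea of replacing $p$ and $q$ by their bounds, and simplify it in three places.

1. In [3], two block matrices $\Gamma_1$ and $\Gamma_2$ are constructed, and $\Gamma_1-A$ and $A-\Gamma_2$ are examined by diagonal dominance. Here (2.1) is read off term by term.
2. Three extreme eigenvalues of $\Gamma_1$ and $\Gamma_2$, which supply all the trigonometric constants, are quoted in [3] from [8]. Here the constants come from the single line (2.2) and its case of equality. No eigenvalue problem is solved.
3. The perturbation is treated in [3] by estimates for extrema of sums of Rayleigh quotients in (3.1), and by spectral norm estimates for the nonsymmetric matrix $A^{-1}B$ in (3.2). Here (3.3) serves for both.

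The step that remains, inequality (2.2), is itself contained in the theorem. Take $m\ge2$, $p=q=1$ and $\phi=-\varepsilon I$. If $\lambda_1(A)<4(1-c)$, then letting $\varepsilon\uparrow\lambda_1(A)$ contradicts (3.2). Thus $\lambda_1(A)\ge4(1-c)$, and the choice $x_{ij}=z_iz_j$ gives $\sum z_iz_{i+1}\le c\sum z_i^2$.

**Remark 5.** The tools used above are classical, and our contribution is their arrangement into a short, self-contained proof.

The inequality between the two ends of (2.2) is the discrete Wirtinger inequality of Fan, Taussky and Todd [5]. Its counterpart for alternating signs is due to Milovanović and Milovanović [9]. Elementary proofs of the type (2.2) were given by Redheffer [10] and Alzer [1]. The weighting in (2.2) and (3.3) is the familiar Schur test, and (2.2) is also a case of the ground state representation for Jacobi matrices [7].

The use of (1.1) to compare coefficients is standard. A recent one-dimensional instance, combined there with the explicit spectrum, is [4, Section 3]. The change of signs is the usual device for matrices with Young's Property A, and Forsythe and Straus [6] applied it to condition numbers.

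**Remark 6.** Divergence for these four preconditioners was shown in [3, Corollary 4], with $\omega$ restricted by thresholds that depend on $A$. Corollary 3 covers every fixed $\omega\in(0,2)$. The bounds in [3] are expressed as multiples of $\kappa(B)$, and we do not claim that ours are always larger. There is no conflict with the $O(h^{-1})$ estimate for SSOR of Axelsson and Barker [2], in which $\omega\to2$ as $h\to0$.

## 4. A nonsymmetric example

The following example shows that (3.2) can fail without symmetry, even if $(Bx,x)>0$ for all $x\ne0$ and all eigenvalues of $A^{-1}B$ are positive.

**Example 7.** Let $m=3$ and $p=q=1$. Let $e$ be the coordinate vector of the central mesh point, let $\mathbf 1$ be the vector of ones, and put $\phi=-\frac23\mathbf 1e^t$. The update formula of [3] produces this matrix when the last step is $e$ and the corresponding change in $g$ is $-\frac23e$. The norm hypothesis of Theorem 2 holds with

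$$\|\phi\|_\infty=\alpha h^2=\tfrac23<4-2\sqrt2=4\sigma_*\sin^2\tfrac12\pi h.$$

At the corner, side and central mesh points, $A^{-1}\mathbf 1$ takes the values $\frac{11}{16},\frac{14}{16},\frac{18}{16}$, and $A^{-1}e$ takes the values $\frac1{16},\frac2{16},\frac6{16}$. Hence $A^{-1}B=I-\frac23(A^{-1}\mathbf 1)e^t$ has the eigenvalues $1$ and $1-\frac23\cdot\frac98=\frac14$. Their ratio is $4$, whereas the bound in (3.2) is less than $3.65$.

To check positivity, put $a=A^{-1/2}\mathbf 1$ and $b=A^{-1/2}e$. Then $(a,b)=\frac98$, $\|a\|_2^2=\frac{59}8$ and $\|b\|_2^2=\frac38$. The largest eigenvalue of $\frac12(ab^t+ba^t)$ is

$$\tfrac12\big((a,b)+\|a\|_2\|b\|_2\big)=\frac{9+\sqrt{177}}{16}<\frac32.$$

Therefore $(\mathbf 1,x)(e,x)<\frac32(Ax,x)$, that is, $(Bx,x)>0$, for all $x\ne0$.
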